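# A Short Proof of Linear Convergence for Bregman SVRG on Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman divergences allow variance reduced methods to follow the geometry of a saddle-point problem. Shi, Zhang and Yu (2017) proved that their method Breg-SVRG converges linearly on a smooth convex-concave finite sum plus a regularizer that is strongly convex-concave relative to the divergence. We give a shorter proof under the same assumptions. It needs no auxiliary gradient, descent lemma, variance lemma or epoch potential. We obtain their rate for every step size they allow, with an explicit prefactor. We obtain their exact inequality for all step sizes below a threshold that depends on the smoothness constant and the initial point. Some such qualification is necessary: for each fixed step size, the inequality as printed fails on a two-dimensional example.

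## 1 Introduction

Many learning problems are games whose payoff is an average over data. Variance reduction exploits this structure by correcting each sampled gradient with a full gradient computed at a pivot. SVRG was introduced for smooth minimization [2], then extended to proximal objectives [3] and to Euclidean saddle-point problems [4]. Shi, Zhang and Yu [1] allowed Bregman divergences and general norms. Their main result, Theorem 1, is a linear rate for the expected gap.

Their proof linearizes the smooth part at the old iterate, and must then move the resulting function values to the new one. It does so with an auxiliary vector of partial gradients at the mixed points $(x_t,y^*)$ and $(x^*,y_t)$, two uses of the descent lemma, and a variance bound around that vector. A three-term potential is then contracted from epoch to epoch. The closest later analysis we know is by Nguyen and Vũ [5], for a related method with bilinear coupling. It uses the descent lemma, a variance lemma, and a virtual full-gradient iterate as in [3]. The unified analysis of stochastic descent-ascent in [6] is Euclidean, and the Bregman results in [7] concern a mirror-prox algorithm.

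We linearize at the *new* iterate. The gap then appears at once, and one use of Young's inequality bounds the whole error. A single weighted sum over all iterations finishes the proof.

The tools are classical. Linearizing at the new point is familiar from the proximal point and mirror-prox methods [8, 9], and [5] treats its bilinear term similarly. Splitting off a mean-zero noise term is standard, and is also done in [1]. Our contribution is to show that these tools suffice.

We also correct a constant. The last inequality in the proof in [1] bounds $cZ$ times the expected gap, where $cZ<1$ is defined in Section 3. This factor is missing from the statement, although its analogue appears in [5, Theorem 3.8]. We prove that the printed inequality nevertheless holds on every instance for sufficiently small step sizes, and that no step size makes it hold on all instances.

Section 2 fixes notation, Section 3 states the convergence theorem, and Section 4 discusses its prefactor. The main proof is in Appendix B.

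## 2 Saddle Functions and Their Gaps

**Bregman divergence.** Let $X,Y$ be closed convex sets in finite-dimensional normed spaces. For $z=(x,y)$ put $\|z\|^2=\|x\|^2+\|y\|^2$, with dual norm $\|\cdot\|_*$. Let $h_1,h_2$ be convex functions on $X,Y$ with Bregman divergences $\Delta_1,\Delta_2$. Set
$$h(z)=h_1(x)+h_2(y),\qquad \phi(z)=h_1(x)-h_2(y),\qquad \Delta(u,w)=h(u)-h(w)-\langle\nabla h(w),u-w\rangle .$$

**Saddle functions.** A real function $F$ on $X\times Y$ is *saddle* if it is convex in $x$ and concave in $y$. For $z=(x,y)$ and $z'=(x',y')$ write
$$F[z,z']=F(x,y')-F(x',y)=-F[z',z].$$
Then $F[\cdot,w]$ is convex, and $w$ is a saddle point of $F$ exactly when $F[\cdot,w]\ge0$. If $F$ is differentiable, its signed gradient is $G_F=(\partial_xF,-\partial_yF)$. Adding the tangent inequalities in $x$ and $y$ at $z$ gives
$$F[z,z']\le\langle G_F(z),z-z'\rangle. \tag{1}$$

We use a saddle form of the three-point inequality [10], which is also a form of Lemma 1 in [1]. It is proved in Appendix A.

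**Lemma 1.** *Let $F-\lambda\phi$ be saddle, with $\lambda\ge 0$. Let $w$ be a saddle point of $F$ at which $h$ is differentiable. Then $F[u,w]\ge\lambda\Delta(u,w)$ for all $u\in X\times Y$.*

## 3 Linear Convergence of Breg-SVRG

We seek a saddle point $z^*$ of $J=K+M$, where $K=\frac1n\sum_{k=1}^n\psi_k$. Write $G=G_K$ and $G_k=G_{\psi_k}$. The assumptions are those of [1].

**Assumption 1.** *Each $\psi_k$ is saddle, and $\|G_k(z)-G_k(z')\|_*\le L\|z-z'\|$ for some $L>0$. The function $M-\phi$ is saddle, and $\Delta(u,w)\ge\frac12\|u-w\|^2$.*

As in [1], we take the problem and the method to be well defined: $z^*$ and the updates below exist, and $h$ is differentiable at $z^*$ and at the iterates. The *gap* $\epsilon(z)=J[z,z^*]$ is convex, and Lemma 1 gives
$$\epsilon(z)\ge\tfrac12\|z-z^*\|^2. \tag{2}$$

For a step size $\eta>0$, the parameters of [1] are
$$\rho=1+\eta,\qquad R=\frac{1-\eta L}{18\eta L^2}-\rho,\qquad m=\Big\lceil\frac{\log R}{\log\rho}\Big\rceil,\qquad c=\frac{18\eta^2L^2}{1-\eta L},\qquad Z=\sum_{i=0}^{m-1}\rho^i .$$
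Call $\eta$ *admissible* if $m\ge1$, that is, if $R>1$. In that case $\eta L<1$ and
$$\eta=c(R+\rho),\qquad \rho^{m-1}<R\le\rho^m,\qquad \eta Z=\rho^m-1. \tag{3}$$

Each epoch starts from the last iterate of the previous one, so we number the iterates consecutively. The point $z_0$ is fixed; if it is random, condition on it.

> **Algorithm 1: Breg-SVRG [1].** Set $\tilde z^0=z_0$. For $t=0,1,2,\dots$:
>
> 1. Let $\tilde z=\tilde z^{\lfloor t/m\rfloor}$. Draw $\xi$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 2. Set $v_t=(v^x,v^y)=G_\xi(z_t)-G_\xi(\tilde z)+G(\tilde z)$.
> 3. Let $z_{t+1}$ be the saddle point of
> $$F_t(x,y)=\eta\langle v^x,x\rangle-\eta\langle v^y,y\rangle+\eta M(x,y)+\Delta_1(x,x_t)-\Delta_2(y,y_t).$$
> 4. If $t+1=ms$ for an integer $s$, set $\tilde z^s=Z^{-1}\sum_{i=0}^{m-1}\rho^i z_{m(s-1)+i+1}$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every admissible $\eta$ and all $s\ge1$,*
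$$\mathbb E\,\epsilon(\tilde z^s)\le C\rho^{-ms}\Big[\Delta(z^*,z_0)+\frac c2(Z+1)\epsilon(z_0)\Big],\qquad C=\frac{\rho^m}{cRZ}=\frac{1+\rho/R}{1-\rho^{-m}}. \tag{4}$$

*(b) For every sufficiently small $\eta$ and all $s\ge1$,*
$$\mathbb E\,\epsilon(\tilde z^s)\le(1+\eta)^{-ms}\big[\Delta(z^*,z_0)+c(Z+1)\epsilon(z_0)\big]. \tag{5}$$
*The threshold for $\eta$ depends only on $L$ and $\Delta(z^*,z_0)/\epsilon(z_0)$. If $\epsilon(z_0)=0$, every admissible $\eta$ works.*

Inequality (5) is the one printed in [1]. The proof there ignores the rounding of $m$ and takes $\rho^m=R$. It yields (5) with an extra factor $1/(cZ)$ on the right. In that case $C=1/(cZ)$, so (4) is the same bound with the coefficient of $\epsilon(z_0)$ halved.

For example, take $L\ge1$ and the step size $\eta=1/(45L^2)$ suggested in [1]. Then $64/45\le R\le3/2$, $m=\Theta(L^2)$ and $C\le(R+\rho)/(R-1)<6$. The bound shrinks by a factor of at least $64/45$ per epoch, so $O(L^2\log(1/\varepsilon))$ proximal updates give expected gap $\varepsilon$.

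The proof in Appendix B applies directly whenever $\rho^m\le2R$. This includes the case $\rho^m=R$ treated in [1], every admissible $\eta\le1$, and every admissible $\eta$ when $L\ge1/7$. Appendix C adds the few lines needed when rounding $m$ up more than doubles $\rho^m$.

## 4 Necessity of the Prefactor

Admissibility alone does not imply (5), even without sampling noise.

**Proposition 1.** *Fix $L>0$, an admissible $\eta$, and $C'<1/(1-\rho^{-m})$. There is an instance on $[0,1]^2$ satisfying Assumption 1, and a starting point, for which*
$$\epsilon(\tilde z^1)>C'\rho^{-m}\big[\Delta(z^*,z_0)+c(Z+1)\epsilon(z_0)\big].$$

Taking $C'=1$ shows that the threshold in Theorem 1(b) cannot depend on $L$ alone. The proposition also shows that $C$ is optimal up to the factor $1+\rho/R$, which tends to $1$ as $\eta\to0$. The example is in Appendix D and is not used in the proof of Theorem 1.

## 5 Conclusion

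The linear rate of Breg-SVRG follows from the three-point inequality, a tangent bound at the new iterate, Young's inequality and one weighted sum. Large steps may need one further estimate because of rounding. The rate and complexity stated in [1] are correct. The printed constant is correct for sufficiently small steps and needs a prefactor in general.

## References

[1] Z. Shi, X. Zhang and Y. Yu. Bregman divergence for stochastic variance reduction: saddle-point and adversarial prediction. NIPS, 2017.

[2] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[3] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. SIAM J. Optim., 2014. arXiv:1403.4699.

[4] P. Balamurugan and F. Bach. Stochastic variance reduction methods for saddle-point problems. NIPS, 2016. arXiv:1605.06398.

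[5] V. D. Nguyen and B. C. Vũ. A stochastic variance reduction algorithm with Bregman distances for structured composite problems. arXiv:2103.08822, 2021.

[6] A. Beznosikov, E. Gorbunov, H. Berard and N. Loizou. Stochastic gradient descent-ascent: unified theory and new efficient methods. arXiv:2202.07262, 2022.

[7] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. arXiv:2102.08352, 2021.

[8] R. T. Rockafellar. Monotone operators and the proximal point algorithm. SIAM J. Control Optim., 1976.

[9] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.

[10] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim., 1993.

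[11] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.

## A Proof for Section 2

*Proof of Lemma 1.* The function $f=F[\cdot,w]$ satisfies $f\ge0=f(w)$, and $g=f-\lambda h$ is convex. For $u_\tau=w+\tau(u-w)$ with $0<\tau\le1$,
$$0\le\frac{f(u_\tau)-f(w)}{\tau}\le g(u)-g(w)+\lambda\,\frac{h(u_\tau)-h(w)}{\tau}.$$
As $\tau\downarrow0$, the right side tends to $f(u)-\lambda\Delta(u,w)$. ∎

## B Proof of the Rate in Section 3

*Proof of Theorem 1.* Put $\kappa=9\eta^2L^2$, so that $\kappa\le c/2$.

**One iteration.** Write $z,z^+,v$ for $z_t,z_{t+1},v_t$. Since $F_t-\rho\phi$ is saddle, Lemma 1 gives, for every $u$,
$$\rho\Delta(u,z^+)+\eta M[z^+,u]\le\Delta(u,z)-\Delta(z^+,z)-\eta\langle v,z^+-u\rangle. \tag{6}$$
Take $u=z^*$ and add $\eta K[z^+,z^*]\le\eta\langle G(z^+),z^+-z^*\rangle$, which is (1):
$$\rho\Delta(z^*,z^+)+\eta\epsilon(z^+)\le\Delta(z^*,z)-\tfrac12\|z^+-z\|^2+\eta\langle G(z^+)-v,z^+-z^*\rangle. \tag{7}$$
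The inner product equals
$$\langle G(z^+)-G(z),z^+-z^*\rangle+\langle G(z)-v,z^+-z\rangle+\langle G(z)-v,z-z^*\rangle .$$
The third term has mean zero given the past.

Let $d=\|z^+-z\|$, and let $r^+,r,\tilde r$ be the distances of $z^+,z,\tilde z$ from $z^*$. Both $G$ and $G_\xi$ are $L$-Lipschitz, so $\|G(z)-v\|_*\le2L\|z-\tilde z\|\le2L(r+\tilde r)$. The first two terms therefore total at most $Ld(r^++2r+2\tilde r)$. By Young's inequality, Cauchy–Schwarz with $1^2+2^2+2^2=9$, and (2),
$$\eta Ld(r^++2r+2\tilde r)-\tfrac12d^2\le\tfrac12\eta^2L^2(r^++2r+2\tilde r)^2\le\kappa\big(\epsilon(z^+)+\epsilon(z)+\epsilon(\tilde z)\big).$$
Let $D_t=\mathbb E\Delta(z^*,z_t)$, $e_t=\mathbb E\epsilon(z_t)$ and $\tilde e_s=\mathbb E\epsilon(\tilde z^s)$. Taking expectations in (7) gives
$$\rho D_{t+1}+\eta e_{t+1}\le D_t+\kappa\big(e_{t+1}+e_t+\tilde e_{\lfloor t/m\rfloor}\big). \tag{8}$$

**All iterations.** Let $S_s=\sum_{t=0}^{ms-1}\rho^te_{t+1}$, with $S_0=0$. Convexity of $\epsilon$ gives
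$$\rho^{m(j-1)}Z\,\tilde e_j\le S_j-S_{j-1}\qquad(j\ge1). \tag{9}$$
Multiply (8) by $\rho^t$ and sum over $0\le t<ms$. The $D_t$ telescope. The terms $\rho^te_t$ total at most $e_0+\rho S_s$. By (9), the pivot terms total $\sum_{j=0}^{s-1}\rho^{mj}Z\tilde e_j\le Ze_0+\rho^mS_{s-1}$. Hence
$$(\eta-\kappa-\kappa\rho)\,S_s-\kappa\rho^m S_{s-1}\le D_0+\kappa(Z+1)e_0. \tag{10}$$
By (3), the first coefficient is at least $\eta-c\rho=cR$. If $\rho^m\le2R$, then also $\kappa\rho^m\le cR$; the other case is in Appendix C. Therefore
$$cR\,(S_s-S_{s-1})\le D_0+\tfrac c2(Z+1)e_0, \tag{11}$$
and (9) with $j=s$ proves (a).

**Small steps.** If $e_0=0$, then $z_0=z^*$ by (2), and the right sides of (4) and (5) both vanish. Suppose $e_0>0$ and let $\eta\to0$. Then $R\to\infty$, and (3) gives $C\to1$ and $c(Z+1)=(\rho^m-1+\eta)/(R+\rho)\to1$. The coefficient of $\rho^{-ms}$ thus tends to $D_0+e_0/2$ in (4), and to the larger value $D_0+e_0$ in (5). After division by $e_0$, both coefficients depend only on $\eta$, $L$ and $D_0/e_0$. This proves (b). ∎

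## C Rounding the Epoch Length for Large Steps

Suppose $\rho^m>2R$. By (3) this forces $\eta>1$, and then $R>1$ forces $54L^2<1$. It suffices to prove (8) with coefficient $\kappa/\rho$ on the pivot term. Indeed, $\kappa\rho^m$ in (10) then becomes $\kappa\rho^{m-1}\le cR$, and (11) follows as before.

We gain this factor from stability of the proximal step, as in [3, 5], using a resampled index in the spirit of [11]. Condition on the past and let $(v',z')$ be an independent copy of $(v,z^+)$. Add (6) with $u=z'$ to its counterpart for $(v',z')$ with $u=z^+$. This gives
$$\rho\|z^+-z'\|^2\le\eta\langle v'-v,z^+-z'\rangle,\qquad\text{so}\qquad\|z^+-z'\|\le\frac\eta\rho\|v-v'\|_* .$$
Since $\|v-v'\|_*\le2L(r+\tilde r)$, independence and (2) yield
$$\eta\,\mathbb E\langle G(z)-v,z^+-z^*\rangle=\frac\eta2\,\mathbb E\langle v'-v,z^+-z'\rangle\le\frac{2\eta^2L^2}{\rho}(r+\tilde r)^2\le\frac\kappa\rho\big(\epsilon(z)+\epsilon(\tilde z)\big).$$
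The rest of the error in (7) satisfies
$$\eta\langle G(z^+)-G(z),z^+-z^*\rangle-\tfrac12d^2\le\tfrac12(\eta Lr^+)^2\le\kappa\,\epsilon(z^+).$$
Together these give the required form of (8). ∎

## D The Example for Section 4

*Proof of Proposition 1.* Take $X=Y=[0,1]$ with the usual norm, $n=1$ and $K=0$. Let $h_1(x)=x\log x-x+1$ and $h_2(y)=y^2/2$, which are both $1$-strongly convex on $[0,1]$. For $A>2+1/\eta$, put $b=A-2-1/\eta$ and
$$M(x,y)=h_1(x)-h_2(y)+A(1-x)y-by .$$
Assumption 1 holds, the saddle point is $z^*=(1,0)$, and $\epsilon(x,y)=h_1(x)+y^2/2+by$.

For $0\le t\le m$, define $x_t$ by
$$\log x_t=A-\rho^{m-t}(A+\log A),$$
so that $0<x_t\le1/A$. Put $y_0=0$ and $y_1=\dots=y_m=1$. At the point $(x_{t+1},1)$,
$$\partial_xF_t=\rho\log x_{t+1}-\log x_t-\eta A=0,\qquad \partial_yF_t=\eta\big(A(1-x_{t+1})-b-1\big)-(1-y_t)\ge0 .$$
Thus $(x_{t+1},1)$ is the unique saddle point of $F_t$, and the points $(x_t,y_t)$ are the iterates of Algorithm 1.

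The pivot $\tilde z^1$ has second coordinate $1$, so $\epsilon(\tilde z^1)\ge b=A-O(1)$ as $A\to\infty$. On the other hand, $\epsilon(z_0)=h_1(x_0)\le1$ and
$$\Delta(z^*,z_0)=x_0-1-\log x_0=(\rho^m-1)A+O(\log A).$$
The right side of (5) at $s=1$ is therefore $(1-\rho^{-m})A+O(\log A)$. Taking $A$ large proves the claim. ∎
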